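# Greedy Likelihood Maximization Finds Balanced Label Trees for Equal-Covariance Gaussian Classes When Highly Accurate Ones Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

A label tree saves computation only if it is shallow, but the likelihood criterion used to grow it does not mention depth. We study $K$ Gaussian classes with a common covariance and arbitrary means, priors and dimension. Suppose that some classifier using at most $T$ adaptively chosen dot products has error at most $K^{-\alpha}$, for a fixed $\alpha\in(0,1]$. We prove that the tree grown from the root, with hyperplane splits chosen to maximize the population likelihood, reaches any fixed error level at depth $O(T+\log K)$ once $K$ is large. Under the same assumptions, we give a randomized algorithm that builds a tree of depth $O(T+\log K)$ with expected error $O(K^{-\alpha/16})$. When $T=O(\log K)$, both trees have polynomial size and the algorithm runs in polynomial time.

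## 1. Introduction

A flat linear classifier over $K$ classes computes $K$ dot products for each test example. A label tree [2, 11] computes only those on one path, so a balanced tree needs $O(\log K)$.

Liu, Sadeghi, Tappen, Shamir and Liu [19] grow label trees one node at a time by maximum likelihood. In their Section 5.1, they ask whether this finds a balanced tree. They expect natural data to be well approximated by one, and they offer an identifiability argument for data generated exactly by a tree. The approximate question remains: if a shallow, accurate tree exists, does optimizing one node at a time find one?

The theory of decision trees gives reason for doubt. For general families of tests, greedy splitting can need average depth of order $\log^2K/\log\log K$ where $O(\log K)$ is possible [17, 18].

We show that linear tests behave better on Gaussian classes with a common covariance. This is the model of linear discriminant analysis, in which the flat softmax classifier is Bayes optimal. We assume that some classifier has error at most $K^{-\alpha}$ while computing at most $T$ dot products on every input. It need not be a tree, and it is not given to the learner. For fixed $\alpha$, we prove two results.

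- **Greedy maximum likelihood loses only a constant factor in depth (Theorem 1).** With hyperplane splits and population likelihoods, it reaches any fixed error level at depth $O(T+\log K)$, for large $K$.
- **A tree of this depth can be constructed, with polynomially small error (Theorem 2).** The construction takes polynomial time when $T=O(\log K)$.

The term $\log K$ is necessary, since an accurate tree for equally likely classes needs $\Omega(K)$ leaves. Both results allow a larger error than the competitor's, and we have not optimized the constants.

Two facts drive the proofs. First, high accuracy forces the classes that remain at a node to be separated by squared distance of order $\log K$ inside some subspace of low dimension. Second, linear tests can be added together, so one random combination of $T$ directions receives a $1/T$ share of this separation.

The main obstacle is that the classes stop being Gaussian after the first split, and the noise in an example cannot be redrawn. Section 4.2 overcomes it by running the competitor on a hybrid of two examples.

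## 2. Overview of the Problem

The label $Y\in\{1,\dots,K\}$, with $K\ge2$, has prior $\pi$. Given $Y=y$, the feature vector is $x\sim N(\mu_y,\Sigma)$ in $\mathbb R^d$, with $\Sigma\succ0$. A linear change of variables preserves hyperplanes and linear queries, so we take $\Sigma=I$. Classes of prior zero are ignored.

A *$T$-query classifier* chooses at most $T\ge1$ vectors $v$, adaptively and possibly at random. It observes each $v^\top x$ exactly and then outputs a label. All other computation is free. This includes label trees, label embeddings and the multi-branch search of [19], whenever they use at most $T$ dot products on every input.

**Assumption A.** For some $\alpha\in(0,1]$, there is a $T$-query classifier with error probability at most $K^{-\alpha}$.

We call this classifier the *competitor* and write $L=\alpha\log K$. Logarithms are natural unless marked. The symbols $c,C$ denote positive absolute constants, which may change between occurrences. We write $P_U$ for orthogonal projection onto $U$, and $\operatorname{err}(p)=1-\max_yp_y$.

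### 2.1. Previous Work on Learning Shallow Trees

Kearns and Mansour [16] analyze top-down tree growth by assuming that a useful split always exists. Multiclass analyses of this kind appear in [8, 10]. We follow their strategy of tracking a concave potential, but we derive the existence and strength of the split from Assumption A. Busa-Fekete et al. [5] approximate the training cost of a label tree, which depends on the labels and not on whether linear gates can route examples correctly.

For identification with a given list of noiseless tests, greedy algorithms have logarithmic approximation ratios [1, 9, 17]. Li, Liang and Mussmann [18] show that the greedy ratio under a uniform prior is $\Theta(\log K/\log\mathrm{OPT})$.

With noisy tests, the guarantees of Chen et al. [6] depend on a separability parameter. Gan, Jia and Li [13] obtain the ratio $O(s^{-1}\log(K/\delta)\log K)$ for separation $s$ and error $\delta$. Both assume that test outcomes are independent given the class, which fails for hyperplane tests on a single example. Greedy linear measurements for Gaussian mixtures are studied in [4, 12]. To our knowledge, no earlier work gives a constant-factor depth guarantee for hyperplane trees over arbitrary configurations of class means.

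We borrow several tools. Lemma 2 combines the device of following majority answers, familiar from the analysis of greedy search, with the change of measure used in sequential testing [7]. Sections 5 and 6 use random-sign rounding [20], alphabetic codes [14], and quantization with exactly Gaussian error [15, 21].

## 3. Finding an Informative Split

### 3.1. Defining the Spread

Let $p$ be a distribution on labels, and let $Y,Y'$ be independent draws from it. For points $m_1,\dots,m_K$, define their *spread* in a subspace $U$ at scale $\rho$ by

$$S_\rho(U)=\mathbb E\min\left\{1,\frac{|P_U(m_Y-m_{Y'})|^2}{\rho^2}\right\}.$$

We use the squared Hellinger distance $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For any distributions $P_y$ and $Q$, the triangle inequality and the bound $h^2\le\mathrm{KL}$ give

$$\mathbb E\,h^2(P_Y,P_{Y'})\le4\,\mathbb E\,h^2(P_Y,Q)\le4\,\mathbb E\,\mathrm{KL}(P_Y\|Q).\tag{1}$$

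When $Q=\sum_yp_yP_y$, the last expectation is the mutual information.

For independent uniform signs $\sigma_i$, the fourth moment of $\sum_i\sigma_ia_i$ is at most $3|a|^4$. The Paley–Zygmund inequality therefore gives

$$\Pr\left[\Big(\sum_i\sigma_ia_i\Big)^2\ge\frac{|a|^2}{2}\right]\ge\frac1{12}.\tag{2}$$

### 3.2. From Spread to a Split

Call a random vector $x$ *subgaussian* if $\mathbb E\exp(v^\top(x-\mathbb Ex))\le\exp(|v|^2/2)$ for all $v$.

**Lemma 1.** *Let $Y\sim p$, and suppose that $x$ given $Y=y$ is subgaussian with mean $m_y$. Let $\gamma=\sup_{v,\theta}I(Y;\mathbf 1[v^\top x\le\theta])$. Then every subspace $U$ of dimension at most $k$ satisfies*

$$S_\rho(U)\le C(1+k/\rho^2)\,\gamma.$$

*Proof.* Fix a unit vector $u$. Put $a_y=u^\top m_y$, let $\bar a$ be a median of $a_Y$, and set $F_y(\theta)=\Pr[u^\top x\le\theta\mid Y=y]$. Let $h_{yy'}(\theta)$ be the squared Hellinger distance between the Bernoulli laws with parameters $F_y(\theta)$ and $F_{y'}(\theta)$. By (1), $\mathbb E\,h_{YY'}(\theta)\le4\gamma$ for every $\theta$.

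We claim that whenever $a_{y'}\le\bar a\le a_y$,

$$\min\{1,(a_y-a_{y'})^2\}\le C\int h_{yy'}(\theta)\,e^{-|\theta-\bar a|}\,d\theta.\tag{3}$$

If $a_y-a_{y'}\ge6$, the interval $[\bar a-3,\bar a+3]\cap[a_{y'}+2,a_y-2]$ has length at least 1. On it, $F_y\le e^{-2}$ and $F_{y'}\ge1-e^{-2}$. Thus $h_{yy'}\ge1/2$ there, and (3) follows.

Otherwise both means are within 6 of $\bar a$. Factor $F_y-F_{y'}$ as a difference of squares, using $1-F$ in place of $F$ when $\theta>\bar a$. The subgaussian tail bound gives

$$|F_y(\theta)-F_{y'}(\theta)|\le2\sqrt{h_{yy'}(\theta)}\,\exp\!\big(-(|\theta-\bar a|-6)_+^2/4\big).$$

Since $a_y-a_{y'}=\int(F_{y'}-F_y)$, Cauchy–Schwarz proves (3).

For each $y$, with probability at least $1/2$ the median lies weakly between $a_y$ and $a_{Y'}$. In that case $|a_y-a_{Y'}|\ge|a_y-\bar a|$. Averaging (3) gives $\mathbb E\min\{1,(a_Y-\bar a)^2\}\le C\gamma$, and hence

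$$\mathbb E\min\{1,(a_Y-a_{Y'})^2\}\le C\gamma.$$

We may assume $U\ne\{0\}$. Take $u$ to be a normalized sum, with random signs, of an orthonormal basis of $U$. By (2),

$$\mathbb E\min\{1,|P_U(m_Y-m_{Y'})|^2/k\}\le C\gamma.$$

Finally, $\min\{1,z/\rho^2\}\le(1+k/\rho^2)\min\{1,z/k\}$ for $z\ge0$. $\square$

### 3.3. From a Fast Classifier to Spread

The next lemma holds for every weighting $p$ of the classes. Polynomially small errors will allow us to use it with $\rho^2$ of order $\log K$.

**Lemma 2.** *Suppose that a $T$-query classifier, on input $N(b_y,I)$, fails to output $y$ with probability $\varepsilon_y$. For every $p$ and every $\rho>0$, the spread of the points $b_y$ satisfies*

$$\operatorname{err}(p)\le10\sup_{\dim U\le T}S_\rho(U)+\sum_yp_y\min\{1,e^{\rho^2/2}\sqrt{\varepsilon_y}\}.$$

*Proof.* By Gram–Schmidt and padding, we may assume that the queries $v_i$ are orthonormal and that their number is fixed and at most $T$. Include the classifier's random seed in its transcript, and let $P_y$ be the law of the transcript under class $y$. Given the past, the $i$th answer has law $N(v_i^\top b_y,1)$.

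Define a reference law $Q$ by answering query $v_i$ with $c_i+\zeta_i$. Here $c_i$ is the smallest median of $v_i^\top b_Y$ under $p$, and the $\zeta_i$ are independent standard normals. Put $a_i(y)=v_i^\top b_y-c_i$. Then

$$\frac{dP_y}{dQ}=\exp\big(a(y)^\top\zeta-|a(y)|^2/2\big).$$

Let $E_y$ be the event that the output differs from $y$ and $|a(y)|\le\rho$. By Cauchy–Schwarz,

$$Q(E_y)^2\le P_y(E_y)\,\mathbb E_Q\Big[\mathbf 1_{E_y}\frac{dQ}{dP_y}\Big]\le\varepsilon_ye^{\rho^2}\,\mathbb E_Q\,e^{-a(y)^\top\zeta-|a(y)|^2/2}=\varepsilon_ye^{\rho^2}.$$

The last equality holds because $a_i(y)$ is determined before $\zeta_i$ is drawn.

Draw $Y\sim p$ independently of a transcript from $Q$. The output differs from $Y$ with probability at least $\operatorname{err}(p)$, so

$$\operatorname{err}(p)\le\Pr[|a(Y)|>\rho]+\sum_yp_yQ(E_y).$$

Fix the transcript, let $U$ be the span of its queries, and put $\sigma=S_\rho(U)$ and $A=a(Y)/\rho$. It remains to show that $\mathbb E\min\{1,|A|^2\}\le10\sigma$. We may assume $\sigma<1/4$.

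Since $|a(y)-a(y')|=|P_U(b_y-b_{y'})|$, some point $z=a(y')/\rho$ satisfies $\mathbb E\min\{1,|A-z|^2\}\le\sigma$. In particular, $|A-z|\le1$ with probability at least $3/4$. Each coordinate of $A$ has median zero, so $|A_i-z_i|\ge|z_i|$ with probability at least $1/2$. Both events hold together with probability at least $1/4$. Summing over $i$ gives

$$|z|^2/4\le\mathbb E\big[|A-z|^2\,\mathbf 1_{|A-z|\le1}\big]\le\sigma.$$

Therefore $\mathbb E\min\{1,|A|^2\}\le2\sigma+2|z|^2\le10\sigma$. $\square$

## 4. Growing the Tree by Maximum Likelihood

### 4.1. Defining the Greedy Tree

Each node has at most $B$ children, with an affine score for each child. A *hard* gate sends $x$ to the child of highest score. A *soft* gate samples the child from the softmax of the scores.

Let $p_s$ be the law of $Y$ given that the example reaches node $s$. A leaf predicts the most likely label under $p_s$. Nodes reached with probability zero are ignored.

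For a hard gate at $s$, the expected log likelihood after fitting the children's label distributions is $-H(Y\mid\text{child},s)$. For a soft gate, the same expression is the Jensen lower bound in Equation (5) of [19]. Maximizing it is the same as maximizing $I(Y;\text{child}\mid s)$. Let

$$\gamma_s=\sup_{v,\theta}I(Y;\mathbf 1[v^\top x\le\theta]\mid s).$$

We call a tree *greedy* if every gate satisfies $I(Y;\text{child}\mid s)\ge\gamma_s/2$. This includes maximum likelihood over hard gates, with any tie-breaking. We make no claim about soft gates that maximize the mixture likelihood in Equation (7) of [19], unless they also meet this condition.

For the random node $s$ reached at depth $t$, write

$$R_t=\mathbb E\operatorname{err}(p_s),\qquad H_t=H(Y\mid s),\qquad\Gamma_t=\mathbb E\,\gamma_s.$$

Thus $R_t$ is the error of the tree cut at depth $t$, and it is nonincreasing in $t$.

### 4.2. Finding Good Splits at Every Level

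**Lemma 3.** *Under Assumption A, every tree with the gates above, greedy or not, satisfies*

$$R_t\le C\Big(1+\frac{T}{\alpha\log K}+\frac{Bt}{\alpha^2\log K}\Big)\Gamma_t+6K^{-c\alpha^2}.$$

*Proof.* **The distribution at a node.** Let $\phi_s(x)$ be the probability that $x$ reaches a node $s$ of depth $t$. Let $V=V_s$ be the span of the weight vectors at its proper ancestors, so $\dim V\le Bt$. The function $\phi_s$ is log-concave and depends only on $w=P_Vx$. Summing over the nodes of depth $t$ gives $\sum_s\phi_s=1$.

Given $s$ and $Y=y$, the density of $x$ is proportional to $\phi_s(x)e^{-|x-\mu_y|^2/2}$. Call its mean $m_y$. The Brascamp–Lieb inequality [3] states that a density of this form has covariance at most $I$. Every exponential tilt has the same form, so the log moment generating function has Hessian at most $I$. Hence this law is subgaussian, and Lemma 1 applies at $s$.

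Given $(s,y,w)$, the component of $x$ in $V^\perp$ has law $N(P_{V^\perp}\mu_y,I)$. In particular, $P_{V^\perp}m_y=P_{V^\perp}\mu_y$.

Let $f_y$ be the density of $w$ given $(s,y)$, and put $f=\sum_yp_s(y)f_y$. Given $s$, let $(Y',w')$ be an independent copy of $(Y,w)$.

**Running the competitor on a hybrid.** Let $\varepsilon(y,s,w)$ be the probability that the competitor fails to output $y$ on input $w+x_\perp$, where $x_\perp\sim N(P_{V^\perp}\mu_y,I)$ in $V^\perp$. Assumption A gives $\mathbb E\,\varepsilon(Y,s,w)\le e^{-L}$.

For fixed $(s,w)$, the competitor is a $T$-query classifier on $V^\perp$. Apply Lemma 2 with $\rho^2=L/4$ and the weighting $p_s$, which does not depend on $w$. Bound the spread by Lemma 1 and average over $(s,w)$. This gives

$$R_t\le C(1+T/L)\Gamma_t+\mathbb E\min\{1,e^{L/8}\sqrt{\varepsilon(Y',s,w)}\}.$$

Given $s$, the pair $(Y',w)$ has density $p_s(y)f(w)$, whereas $(Y,w)$ has density $p_s(y)f_y(w)$. Define the event

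$$\mathcal E=\{f_{Y'}(w)<e^{-L/4}f(w)\}.$$

Outside $\mathcal E$, the first density is at most $e^{L/4}$ times the second. Since $\mathbb E\sqrt{\varepsilon(Y,s,w)}\le e^{-L/2}$, we obtain

$$R_t\le C(1+T/L)\Gamma_t+e^{-L/8}+\Pr[\mathcal E].\tag{4}$$

**Finding spread inside $V$ when the hybrid is atypical.** Put

$$\delta=P_V(\mu_Y-\mu_{Y'}),\qquad Z=\delta^\top(w-w').$$

On the common support of the densities, $\log(f_Y/f_{Y'})$ is affine with gradient $\delta$. Therefore

$$Z=\log\frac{f_Y(w)}{f_{Y'}(w)}-\log\frac{f_Y(w')}{f_{Y'}(w')}.$$

By Markov's inequality, each of the bounds

$$f_Y(w)\ge e^{-L/12}f(w),\qquad f_Y(w')\le e^{L/12}f_{Y'}(w')$$

fails with probability at most $e^{-L/12}$. When both hold and $\mathcal E$ occurs,

$$Z\ge L/12.\tag{5}$$

We also need to control $|\delta|$. For any fixed $\nu\in\mathbb R^d$,

$$\mathbb E\Big[e^{(P_V\nu)^\top(x-\mu_y)-|P_V\nu|^2/2}\,\Big|\,Y=y\Big]=\sum_s\mathbb E_{x\sim N(\mu_y+\nu,I)}\,\phi_s(x)=1.$$

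Indeed, in the term for node $s$ the exponential shifts the mean by $P_{V_s}\nu$, and $\phi_s$ is unaffected by the rest of $\nu$.

Take $\nu=(\mu_{y'}-\mu_y)/2$, apply Markov's inequality at level $K^2$, and take a union bound over $y'$. With probability at least $1-1/K$,

$$\delta^\top(w-\mu_Y)\ge-|\delta|^2/4-4\log K.$$

By symmetry, the same bound holds for $-\delta^\top(w'-\mu_{Y'})$ with the same probability. Adding the two gives

$$Z\ge|\delta|^2/2-8\log K.\tag{6}$$

If (5) and (6) hold, then $\delta\ne0$ and $|\delta|^2\le2Z+16\log K\le194Z/\alpha$. Consequently

$$Z/|\delta|\ge\tau,\qquad\text{where }\tau^2=\alpha^2\log K/2400.$$

Given $(s,Y,Y')$, the vector $\delta$ is fixed, and $w,w'$ are independent and subgaussian. So $Z/|\delta|$ exceeds its conditional mean by more than $\tau/2$ with probability at most $e^{-\tau^2/16}$. That mean is at most $|P_V(m_Y-m_{Y'})|$.

Outside all these exceptional events, $\mathcal E$ therefore implies $|P_V(m_Y-m_{Y'})|\ge\tau/2$. Hence

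$$\Pr[\mathcal E]\le\mathbb E\,S_{\tau/2}(V)+2e^{-L/12}+2/K+e^{-\tau^2/16}.$$

Lemma 1 bounds the first term by $C(1+Bt/\tau^2)\Gamma_t$. Substituting into (4) completes the proof. $\square$

### 4.3. Balance of the Greedy Tree

The gain guaranteed by Lemma 3 falls with depth, but only in proportion to $(\log K)/t$. The entropy to be removed is at most $\log K$, so multiplying the depth by a constant is enough to halve the error.

**Theorem 1.** *Consider $K$ Gaussian classes with a common covariance that satisfy Assumption A. Let $t_0=\lceil T+\log K\rceil$. Every greedy tree with at most $B$ children per node, grown to depth $D\ge t_0$, has error*

$$R_D\le2\,(t_0/D)^{c\alpha^2/B}+12K^{-c\alpha^2}.$$

*Proof.* Let $\eta=6K^{-c\alpha^2}\ge1/K$ be the last term in Lemma 3. If $t\ge t_0$ and $R_t\ge2\eta$, that lemma gives

$$H_t-H_{t+1}\ge\frac{\Gamma_t}{2}\ge\frac{c\alpha^2\log K}{Bt}\,R_t.$$

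Whenever $R_t\ge1/K$, Fano's inequality gives

$$H_t\le R_t\big(1+\log(1/R_t)+\log K\big)\le4R_t\log K.$$

Let $A\ge2$ be an integer, and suppose that $t\ge t_0$ and $R_{At}>2\eta$. Sum the gains over levels $t,\dots,At-1$ and use the monotonicity of the error:

$$4R_t\log K\ge H_t\ge\frac{c\alpha^2}{B}\,R_{At}\log K\,\log A.$$

For $A=\lceil\exp(CB/\alpha^2)\rceil$ with $C$ large enough, this implies $R_{At}\le R_t/2$. By induction, $R_{A^jt_0}\le\max\{2\eta,2^{-j}\}$. Taking $j=\lfloor\log(D/t_0)/\log A\rfloor$ proves the theorem. $\square$

In particular, fix $\alpha$, $B$ and $\varepsilon>0$, and suppose that some tree of depth $O(\log K)$ has error at most $K^{-\alpha}$. Then, for large $K$, the greedy tree has error at most $\varepsilon$ at depth $O(\log K)$, where it has polynomially many nodes. The greedy rule uses neither $T$ nor $\alpha$.

## 5. An Algorithm for Constructing the Tree

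Theorem 1 assumes that a nonconvex problem is solved approximately at each node. We now replace that problem by a concave maximization and obtain polynomially small error. We first use noisy real-valued measurements, which keep the classes Gaussian. Section 6 converts these measurements into hard splits.

### 5.1. Specification of One Stage

The state consists of the posterior $p$ and the conditional laws $N(m_y,\Sigma)$ of $x$ given the class and the measurements so far. Initially $p=\pi$, $m_y=\mu_y$ and $\Sigma=I$. Set $\beta=\alpha/16$.

**Algorithm 1.** One measurement stage.

1. Set $q_y\propto p_y^{1-\beta}$ and $b_y=\Sigma^{-1/2}m_y$.
2. Among matrices $M\succeq0$ of trace 1, find one that attains at least half the maximum of
$$F(M)=\sum_{y,y'}q_yq_{y'}\min\{1,(b_y-b_{y'})^\top M(b_y-b_{y'})\}.$$
3. Diagonalize $M=\sum_i\lambda_iu_iu_i^\top$. With independent random signs $\sigma_i$, set $u=\sum_i\sigma_i\sqrt{\lambda_i}\,u_i$ and $v=\Sigma^{-1/2}u$.
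4. Observe $z=v^\top x+\xi$, where $\xi\sim N(0,1)$ is independent.
5. Update the state, using the old values on the right:
$$p_y\propto p_ye^{-(z-v^\top m_y)^2/4},\qquad m_y\leftarrow m_y+\tfrac12(z-v^\top m_y)\Sigma v,\qquad\Sigma\leftarrow\Sigma-\tfrac12\Sigma vv^\top\Sigma.$$

Since $v^\top\Sigma v=|u|^2=1$, Step 5 is Bayes' rule, and $\Sigma$ remains positive definite. The function $F$ is concave and nonnegative, so the ellipsoid method performs Step 2 in $\operatorname{poly}(K,d)$ operations. We count operations on real numbers, treating elementary functions, sampling and matrix factorizations as exact.

### 5.2. Depth and Accuracy

**Theorem 2.** *Consider $K$ Gaussian classes with a common covariance that satisfy Assumption A. Given the model parameters, $T$ and $\alpha$, a randomized algorithm builds a binary tree with hard hyperplane gates and depth*

$$D=O(T/\alpha+\log K).$$

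*Its error, averaged over the algorithm's random choices, is at most $(50/\alpha)K^{-\alpha/16}$. The construction uses $2^{O(D)}\operatorname{poly}(K,d)$ operations, which is polynomial when $\alpha$ is fixed and $T=O(\log K)$.*

*Proof.* Consider one stage. Under class $y$, the measurement has law $P_y=N(u^\top b_y,2)$, so

$$h^2(P_y,P_{y'})=2-2\exp\!\big(-(u^\top(b_y-b_{y'}))^2/16\big).$$

Take $\rho^2=L/2$. Let $S^*$ be the supremum of the spread of the points $b_y$, weighted by $q$, over subspaces of dimension at most $T$. For each nonzero subspace $U$, the matrix $P_U/\dim U$ is feasible in Step 2. Together with (2), this gives

$$\mathbb E_u\sum_{y,y'}q_yq_{y'}h^2(P_y,P_{y'})\ge cF(M)\ge\frac{cS^*}{1+T/L}.\tag{7}$$

We track the potential $\Phi=\sum_yp_y^{1-\beta}-1$. Let $\bar P=\sum_yp_yP_y$. Given $u$, the expected new value of $p_y^{1-\beta}$ is its old value times $\int(dP_y)^{1-\beta}(d\bar P)^\beta$. The weighted AM–GM inequality

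$$a^{1-\beta}b^\beta\le(1-2\beta)a+2\beta\sqrt{ab}$$

shows that this factor is at most $1-\beta h^2(P_y,\bar P)$. By (1) and (7), the expected decrease of $\Phi$ in this stage is at least

$$\frac{c\beta(1+\Phi)S^*}{1+T/L}.\tag{8}$$

Let $\varepsilon_y$ be the competitor's error given $Y=y$ and the past measurements, and put $r_y=\min\{1,e^{L/4}\sqrt{\varepsilon_y}\}$. Apply Lemma 2 to $\Sigma^{-1/2}x$ with weighting $q$, and multiply by $1+\Phi$:

$$\Phi\le(1+\Phi)\operatorname{err}(q)\le10(1+\Phi)S^*+\sum_yp_y^{1-\beta}r_y.$$

By Hölder's inequality, $r_y\le1$ and $\beta\le1/2$, the last sum is at most $K^\beta(\sum_yp_yr_y)^{1/2}$. Assumption A gives $\mathbb E\sum_yp_yr_y\le e^{L/4}e^{-L/2}=K^{-\alpha/4}$. The last sum therefore has expectation at most $K^{\beta-\alpha/8}=K^{-\beta}$.

Write $\Phi_j$ for the potential after $j$ stages, and let $\lambda=c/(1+T/L)$ with $c\le1$ small enough. Combining these bounds with (8) gives

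$$\mathbb E\Phi_{j+1}-K^{-\beta}\le(1-\beta\lambda)(\mathbb E\Phi_j-K^{-\beta}).$$

Since $\Phi_0\le K^\beta$, after $n=\lceil2\lambda^{-1}\log K\rceil=O(T/\alpha+\log K)$ stages we have $\mathbb E\Phi_n\le2K^{-\beta}$.

Every label other than a most likely one has $p_y\le1/2$, so $\Phi\ge\beta\log2\cdot\operatorname{err}(p)$. Predicting the most likely label thus has error at most $(47/\alpha)K^{-\alpha/16}$. Lemma 4 below converts the procedure into the required tree and adds at most $3/K$ to the error. $\square$

## 6. Implementation with Hard Splits

**Lemma 4.** *Any $n$ stages of Algorithm 1, followed by a prediction from the final posterior, can be implemented by a random binary tree with hard gates and depth $D=O(n+\log K)$. The expected error increases by at most $3/K$. The construction uses $2^{O(D)}\operatorname{poly}(K,d)$ operations.*

*Proof.* **Producing the noise by rounding.** Let $r$ be the length of a standard Gaussian vector in $\mathbb R^3$. One coordinate of that vector is uniform on $[-r,r]$ given $r$, and it is standard normal unconditionally.

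Set $\Delta=2r$, draw $o$ uniformly from $[0,\Delta)$, and let $z$ be the point of the grid $o+\Delta\mathbb Z$ nearest to $v^\top x$. For every $x$, the rounding error is uniform on $[-r,r]$ given $r$. Hence $z-v^\top x$ is exactly $N(0,1)$.

Each occurrence of a stage in the tree draws its own signs, $r$ and $o$ during construction. Its state update uses only $v$ and $z$. For an independent test example, the measurements therefore have exactly the law analyzed in Section 5.

**Locating the grid point.** Let $f$ be the density of $\bar P$ at this stage. Give each grid point the weight

$$\omega(z)=\frac{\Delta f(z)}{1+\Delta}.$$

The density $f$ is a mixture of unimodal densities bounded by 1. Thus $\Delta\sum_zf(z)\le1+\Delta$, and the weights sum to at most 1.

Keep only the points with $\omega(z)\ge2^{-D}$. For ordered points whose weights sum to at most 1, the Gilbert–Moore construction [14] gives a binary search tree that locates $z$ in at most $\log_2(1/\omega(z))+2$ comparisons. Place its thresholds midway between consecutive retained points. Each comparison is then a hyperplane test on $x$.

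Attach the next stage to each outcome, and cut the whole tree at depth $D$. Where it is cut, or where no grid point is retained, predict arbitrarily. The tree agrees with the $n$-stage procedure whenever

$$\sum_{j=1}^n\big(2+\log_2(1+1/\Delta_j)-\log_2f_j(z_j)\big)\le D.\tag{9}$$

**Bounding the depth.** By Bayes' rule, $\prod_jf_j(z_j)$ is the prior average of the class likelihoods of the measurements. Keeping only the true class gives

$$\prod_jf_j(z_j)\ge\pi_Y\,C^{-n}\exp\Big(-\sum_jg_j^2/2\Big),$$

where the standardized residuals $g_j$ are independent standard normals.

Each of the following bounds fails with probability at most $1/K$:

- $\pi_Y\ge K^{-2}$, by a union bound;
- $\sum_jg_j^2\le C(n+\log K)$, by Markov's inequality and $\mathbb Ee^{g_j^2/4}=\sqrt2$;
- $\sum_j\log(1+1/\Delta_j)\le C(n+\log K)$, by Markov's inequality, independence and $\mathbb E[1/r]<\infty$.

When all three hold, so does (9), for a suitable $D=O(n+\log K)$.

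**Counting operations.** The tree contains at most $n2^{D+1}$ occurrences of a stage. A grid point can be retained only if $\Delta\ge2^{-D}$ and it lies within $O(\sqrt D)$ of one of the $K$ projected means. The retained points can therefore be enumerated within the stated bound. $\square$

## 7. Further Results

### 7.1. Classes That Admit No Shallow Tree

The comparison with $T$ is needed, because an accurate flat classifier does not imply a shallow tree. Take equally likely classes with orthogonal means of squared length $16\log K$. The nearest-mean rule has error at most $K^{-3}$.

For $\dim U\le T$ and $\rho^2=L/2$, we have $S_\rho(U)\le64T/(\alpha K)$. Under Assumption A, Lemma 2 gives

$$1-1/K\le640\,T/(\alpha K)+K^{-\alpha/4}.$$

Thus $T=\Omega(K)$ for fixed $\alpha$. At the other extreme, widely spaced means on a line allow $T=1$. Theorems 1 and 2 apply throughout this range.

### 7.2. Classes with Several Modes

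**Proposition 1.** *Suppose that the data are a mixture of $K$ known Gaussian components with a common covariance, each carrying a label, and that some $T$-query classifier predicts the label with error at most $K^{-\alpha}$. For $\varepsilon\in(0,1)$, the construction above with $\beta=0$ gives a tree of depth $O((T/\alpha+\log K)/\varepsilon)$ and expected error at most $\varepsilon+4K^{-\alpha/4}$.*

*Proof.* Let $Y$ denote the component. Lemma 2 holds with the same proof when an error means a wrong label and $\operatorname{err}(p)$ is the error of the best constant label.

Let $R_j$ be the error of the most likely label after $j$ stages, and let $H_j$ be the conditional entropy of $Y$. Now $q=p$, so Lemma 2, (1) and (7) give

$$R_j\le C(1+T/L)(H_j-H_{j+1})+K^{-\alpha/4}.$$

Sum over $j<n$ and use the monotonicity of $R_j$ to obtain $R_n\le C(T/\alpha+\log K)/n+K^{-\alpha/4}$. Choose $n$ so that the first term is at most $\varepsilon$, and apply Lemma 4. $\square$

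## 8. Conclusion

For Gaussian classes with a common covariance, a fast classifier with polynomially small error forces useful hyperplane splits to exist, on average, at every level of a tree that is still inaccurate. Greedy likelihood maximization over hard gates therefore finds a balanced tree whenever a highly accurate balanced tree exists. Under the same condition, a balanced tree with polynomially small error can be built in polynomial time.

We have not shown that the constant factor survives when the competitor has constant error or the covariances differ. Whether it holds for soft gates trained by the mixture likelihood of [19] also remains open.
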